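# A Derivative-Free Method Exploiting Separability with Nearly Optimal Tolerance to Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a function of $n$ variables has a globally $L$-Lipschitz Hessian, is a sum of elements with at most $k$ variables each, and is evaluated with arbitrary errors of size at most $\epsilon$. We determine, up to powers of $\log n$, how close to second-order stationarity a randomised method can get in the worst case, when the number of evaluations and the ratio of the initial optimality gap to $\epsilon$ are polynomial in $n$. The attainable gradient norm is $\min\{n^{1/6}k^{2/3},(nk)^{2/9},n^{1/3}\}(L\epsilon^2)^{1/3}$. The attainable bound on negative curvature is $\min\{k^2,(nk)^{2/9},n^{1/3}\}(L^2\epsilon)^{1/3}$. One method reaches both levels without knowing which variables interact. For bounded $k$ it recovers the Hessian, even a full one, with a spectral norm error that grows only logarithmically with $n$.

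**Keywords:** Derivative-free optimisation, partial separability, sparsity, numerical noise, lower bounds.

## 1 Introduction

We wish to minimise a function $f:\mathbb R^n\to\mathbb R$, $n\ge2$, when an evaluation at $x$ returns only

$$\widetilde f(x)=f(x)+e,\qquad |e|\le\epsilon. \tag{1}$$

Nothing else is assumed about $e$. It may be the truncation error of a solver, in which case repeating an evaluation gains nothing. The underlying function is twice differentiable, with

$$\|\nabla^2f(x)-\nabla^2f(y)\|\le L\|x-y\|\quad\text{for all }x,y\in\mathbb R^n. \tag{2}$$

Unmarked norms are Euclidean or spectral. We call $f$ *$k$-separable*, $1\le k\le n$, if

$$f(x)=\sum_\chi f_\chi(x), \tag{3}$$

where each *element* $f_\chi$ depends only on the variables in an index set $\chi$ with $|\chi|\le k$. There may be any number of elements, and only their sum is evaluated. Let $\mathcal F(n,k,L)$ be the class of functions satisfying (2) and (3). Methods are given $n$, $k$, $L$ and $\epsilon$, and their cost is the number of evaluations.

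Separability and sparsity are normally used to save evaluations [2, 14]. Frimannslund and Steihaug [6] bring them to noisy problems, by computing a curvature matrix $C$ with the sparsity pattern of the Hessian and searching along its eigenvectors. Their bound on $\|C-\nabla^2f\|$ is for exact values and grows with the number of nonzeros. In their noisy experiments the final accuracy tends to deteriorate as $n$ grows. This raises the question of how accurately a noisy partially separable function can be optimised at all.

Without separability the answer is known. Jin, Liu, Ge and Jordan [8] look for a point with

$$\|\nabla f(x)\|\le\gamma,\qquad \lambda_{\min}(\nabla^2f(x))\ge-\sqrt{L\gamma}. \tag{4}$$

They show that polynomially many evaluations can tolerate noise of order $\gamma^{3/2}L^{-1/2}/n$ and, up to logarithms, no more. For strongly convex functions, the admissible noise found by Loginov et al. [10] corresponds to a gradient accuracy of $n^{1/3}(L\epsilon^2)^{1/3}$. Their factor improves to $n^{1/6}$ if (2) holds in the Frobenius norm. That condition covers $k=1$ but not $k=2$, as $x_1\|x\|^2$ shows. For stochastic noise, Akhavan and Tsybakov [1] find no substantial gain from total separability.

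We answer the question for every $k$. Define

$$\Gamma=\min\{n^{1/6}k^{2/3},(nk)^{2/9},n^{1/3}\},\qquad \Lambda=\min\{k^2,(nk)^{2/9},n^{1/3}\},$$

$$\gamma_*=\Gamma\,(L\epsilon^2)^{1/3},\qquad \eta_*=\Lambda\,(L^2\epsilon)^{1/3}.$$

Theorem 3 gives a randomised method that reaches gradient norm $O(\gamma_*)$ and negative curvature $O(\eta_*\log n)$. Its cost is polynomial in $n$ and in the ratio of the initial gap to $\epsilon$, with a degree independent of $k$. Theorem 4 shows that no method with a polynomial budget can improve either level, over the whole class, by more than a power of $\log n$. Table 1 lists the three regimes.

| Element size | Gradient factor $\Gamma$ | Curvature factor $\Lambda$ |
|---|---|---|
| $1\le k\le n^{1/8}$ | $n^{1/6}k^{2/3}$ | $k^2$ |
| $n^{1/8}\le k\le n^{1/2}$ | $(nk)^{2/9}$ | $(nk)^{2/9}$ |
| $n^{1/2}\le k\le n$ | $n^{1/3}$ | $n^{1/3}$ |

Table 1: Worst-case accuracy with polynomially many evaluations, up to logarithms.

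In particular, for bounded $k$ the factor $1/n$ of [8] becomes $n^{-1/4}$. Once $k$ reaches $\sqrt n$, separability gains at most logarithmic factors.

Several tools come from elsewhere. Averaging a function of low degree to obtain a univariate polynomial is standard for Boolean functions [12], and inequality (13) below is an analogue of a bound in [5]. Signed kernels with vanishing moments are used in [13]. Hiding a random direction under the noise is the usual route to lower bounds [8, 15]. Here the hidden function must also be separable. Our construction was suggested by the quantum mean estimation algorithm of Kothari and O'Donnell [9], viewed through the polynomial method [4], although its proof uses only classical complex analysis.

## 2 Separability and Random Sampling

Replacing $f(x)$ by $\epsilon^{-1}f((\epsilon/L)^{1/3}x)$ makes $L=\epsilon=1$. We use this scaling in sections 2 and 3, except in the statements of the theorems. The notation $a\lesssim b$ means that $a\le cb$ for an absolute constant $c$, and the exponent in $n^{O(1)}$ is absolute. By (2), the quadratic Taylor model of $f$ at $x$ has, at $x+y$, an error of at most $\|y\|^3/6$ in value and $\|y\|^2/2$ in gradient.

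Let $y_T$ be the vector $y$ with the coordinates outside $T$ set to zero. For any function $F$, inclusion–exclusion gives

$$F(x+y_T)=\sum_{S\subseteq T}\Delta^y_SF(x),\qquad \Delta_S^yF(x)=\sum_{I\subseteq S}(-1)^{|S\setminus I|}F(x+y_I). \tag{5}$$

If $F$ is $k$-separable, all mixed differences $\Delta_S^yF$ with $|S|>k$ vanish. The converse follows from (5) with $x=0$. Hence $k$-separability is preserved by translations, linear combinations and convolutions.

For $F\in C^2$ we also have $\Delta_S^yF=0$ if $\partial_i\partial_jF\equiv0$ for two distinct $i,j\in S$. A function is therefore $k$-separable whenever the graph of its Hessian pattern has no clique with more than $k$ vertices (compare [7]).

**Lemma 1** *Let $F$ be continuous and $k$-separable, and let $V$ be a bounded random vector. Independently of $V$, let $T$ contain each index independently with probability $p$. Then $P(p)=\mathbb EF(x+V_T)$ is a polynomial of degree at most $k$, and*

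$$P(0)=F(x),\qquad P'(0)=\sum_i\mathbb E\,[F(x+V_ie_i)-F(x)].$$

**Proof.** By (5), $P(p)=\sum_{|S|\le k}p^{|S|}\,\mathbb E\Delta_S^VF(x)$. □

We will extrapolate in the density $p$.

**Lemma 2** *There are nodes $p_l,p_l'\in[0,1]$ and weights $w_l,w_l'$, $k+1$ of each, such that every polynomial $P$ of degree at most $k$ satisfies*

$$P(0)=\sum_lw_lP(p_l),\qquad P(-k^{-2})=\sum_lw_l'P(p_l').$$

*Moreover $p_l\gtrsim k^{-2}$, and*

$$\sum_l\frac{|w_l|}{\sqrt{p_l}}\lesssim k,\qquad\sum_l\frac{|w_l|}{p_l}\lesssim k^2,\qquad\sum_l|w_l'|\le4. \tag{6}$$

**Proof.** We use Lagrange interpolation, and write $\mathcal T_j$ for the Chebyshev polynomials. The zeros of $\mathcal T_{k+1}(1-2p)$ are $p_l=\sin^2\phi_l$, where $\phi_l=(2l-1)\pi/(4k+4)$ and $l=1,\dots,k+1$. The weights at $p=0$ satisfy $|w_l|=\cot\phi_l/(k+1)$. Since $\sin\phi_l\ge(2l-1)/(2k+2)$, we have $|w_l|\le2/(2l-1)$. The first two bounds follow by summation.

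Next take $p_l'=\sin^2(l\pi/2k)$, $l=0,\dots,k$. The point $-k^{-2}$ lies to the left of all the nodes, so $w_l'$ has the sign $(-1)^l=\mathcal T_k(1-2p_l')$. Thus $\sum_l|w_l'|=\mathcal T_k(1+2k^{-2})\le\cosh2<4$. □

A *probe* is a pair of random vectors $(Y,\psi)$ with a known distribution, such that $Y\in\mathbb R^n$, $\mathbb E\psi\psi^T=I$ and $\mathbb E\|Y\|^{12}+\mathbb E\|\psi\|^4\le n^{O(1)}$. Its *moment* at $x$ is the vector

$$\mathcal M(f)=\mathbb E\,[f(x+Y)\psi].$$

**Lemma 3** *With $n^{O(1)}\log(2/\delta)$ evaluations one can estimate the moment of a probe with Euclidean error at most $6$, with probability at least $1-\delta$.*

**Proof.** Standard difference formulas with unit steps use $O(n^2)$ evaluations. They give a quadratic $q$ whose coefficients are within $O(1)$ of the Taylor coefficients of $f$ at $x$. Thus $|(f-q)(x+y)|\lesssim n^{3/2}(1+\|y\|)^3$. Draw $N$ independent copies of the probe and form

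$$\mathcal M(q)+\frac1N\sum_{t=1}^N(\widetilde f-q)(x+Y_t)\,\psi_t.$$

Without noise in these $N$ values, the mean square error is at most $\mathbb E[(f-q)(x+Y)^2\|\psi\|^2]/N\le n^{O(1)}/N$.

By the Cauchy–Schwarz inequality, any noise values in $[-1,1]$ add a vector of norm at most $\|\Psi\|^{1/2}$, where $\Psi=N^{-1}\sum_t\psi_t\psi_t^T$. Also $\mathbb E\|\Psi-I\|_F^2\le\mathbb E\|\psi\|^4/N$.

For a suitable $N=n^{O(1)}$, with probability at least $0.9$, the sampling error is at most $1/2$ and $\|\Psi\|\le2$. The total error is then at most $2$, whatever the noise. Repeat the sampling $O(\log(2/\delta))$ times. With probability at least $1-\delta$, more than half of the estimates have error at most $2$. Return an estimate that is within distance $4$ of more than half of the estimates. □

### 2.1 Gaussian Smoothing

We recall the smoothing used in [8], which needs no separability. Let $Z$ be a standard Gaussian vector, let $W$ be an independent bounded random vector, and put $F(x)=\mathbb Ef(x+\sigma Z+W)$. Integration by parts gives

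$$\nabla F(x)=\frac{\mathbb E[f(x+\sigma Z+W)Z]}{\sigma},\qquad
\nabla^2F(x)=\frac{\mathbb E[f(x+\sigma Z+W)(ZZ^T-I)]}{\sigma^2}. \tag{7}$$

The $Z_i$ are orthonormal. So are the products $Z_iZ_j$, $i<j$, together with the $(Z_i^2-1)/\sqrt2$. If $\sigma$ and $\|W\|$ are at most $n^{O(1)}$, Lemma 3 therefore gives $\nabla F(x)$ with error $O(1/\sigma)$ and $\nabla^2F(x)$ with error $O(1/\sigma^2)$.

For $W=0$ we have $\|\nabla F-\nabla f\|\le n\sigma^2/2$ and $\|\nabla^2F-\nabla^2f\|\le\sqrt n\,\sigma$. Take $\sigma=n^{-1/3}$ for the gradient and $\sigma=n^{-1/6}$ for the Hessian. The resulting estimates $g$ and $C$ satisfy

$$\|g-\nabla f(x)\|\lesssim n^{1/3},\qquad\|C-\nabla^2f(x)\|\lesssim n^{1/3}. \tag{8}$$

## 3 A Scheme for Exploiting Separability

Let $f\in\mathcal F(n,k,1)$, and define the central difference

$$D_i^aF(x)=\frac{F(x+ae_i)-F(x-ae_i)}{2a}.$$

Then $|D_i^af-\partial_if|\le a^2/6$ everywhere. If these differences are computed one at a time, the noise in them accumulates with $n$. We will compute them all together.

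Fix steps $a,b\in(0,n]$ and a density $p=p_l$ from Lemma 2. Draw independent pairs $(\xi_i,\zeta_i)$, equal to $(0,0)$ with probability $1-p$ and to each of $(\pm1,0)$, $(0,\pm1)$ with probability $p/4$. Put $Y=a\xi+b\zeta$. Both

$$\psi=\sqrt{2/p}\;\xi\qquad\text{and}\qquad\psi=(2/p)\,(\xi_i\zeta_j)_{i\ne j} \tag{9}$$

define probes. Their components have mean square one. They are orthogonal because the distribution is unchanged when any single $\xi_i$ or $\zeta_j$ changes sign.

Let $Y^i$ and $Y^{ij}$ be $Y$ with the indicated coordinates set to zero. Conditioning on the other coordinates shows that the two moments have the components

$$a\sqrt{p/2}\;\mathbb E D_i^af(x+Y^i)\qquad\text{and}\qquad\frac{pab}2\,\mathbb E D_i^aD_j^bf(x+Y^{ij}).$$

By Lemma 1, these expectations are polynomials in $p$ of degree at most $k$. Their values at $p=0$ are $D_i^af(x)$ and $D_i^aD_j^bf(x)$.

Let $M^{a,b}$ be the matrix with entries $D_i^aD_j^bf(x)$ for $i\neq j$ and a zero diagonal. Estimate the moments at each node $p_l$, divide by the factors in front of the expectations, and combine the results with the weights $w_l$. By Lemma 3 and (6), we obtain $g$ and $\widehat M^{a,b}$ with

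$$\|g-(D_i^af(x))_{i=1}^n\|\lesssim\frac ka,\qquad\|\widehat M^{a,b}-M^{a,b}\|_F\lesssim\frac{k^2}{ab}. \tag{10}$$

Neither bound depends on $n$. The truncation error in the gradient is at most $\sqrt n\,a^2/6$, so the choice $a=b=(k/\sqrt n)^{1/3}$ gives

$$\|g-\nabla f(x)\|\lesssim n^{1/6}k^{2/3}. \tag{11}$$

### 3.1 The Distance from C to the Hessian

Let $H$ be the off-diagonal part of $\nabla^2f(x)$. Bounding $M^{a,b}-H$ entry by entry would lose a factor $n$. Separability lets us bound whole rows and columns. Write $\|\cdot\|_{\rm row}$ and $\|\cdot\|_{\rm col}$ for the largest absolute row and column sums.

**Lemma 4** *We have $M^{a,b}-H=R+S$, where*

$$\|R\|_{\rm row}\le k^2a^2/b,\qquad\|S\|_{\rm col}\le2k^2b^2/a. \tag{12}$$

**Proof.** First let $F$ be continuous and $k$-separable, with $|F|\le B$ everywhere. We claim that

$$\sum_j|D_j^bF(x)|\le2k^2B/b. \tag{13}$$

Choose $s\in\{\pm1\}^n$ with $s_jD_j^bF(x)\ge0$. Let $P_\pm$ be the polynomials of Lemma 1 for $V=\pm bs$. They are bounded by $B$ on $[0,1]$, so Markov's inequality for polynomials gives $|P_\pm'(0)|\le2k^2B$. Since $P_+'(0)-P_-'(0)=2b\sum_j|D_j^bF(x)|$, the claim follows.

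Now put $a_t=2^{-t}a$ and $b_t=2^{-t}b$. Since $f\in C^2$, we have $D_i^{a_t}D_j^{b_t}f(x)\to H_{ij}$ for $i\ne j$. Hence

$$M^{a,b}_{ij}-H_{ij}=\sum_{t\ge0}D_j^{b_t}(D_i^{a_t}-D_i^{a_{t+1}})f(x)+\sum_{t\ge0}D_i^{a_{t+1}}(D_j^{b_t}-D_j^{b_{t+1}})f(x).$$

Call the two sums $R_{ij}$ and $S_{ij}$, and give $R$ and $S$ zero diagonals. The function $(D_i^{a_t}-D_i^{a_{t+1}})f$ is $k$-separable and is bounded everywhere by $a_t^2/6+a_t^2/24\le a_t^2/4$. By (13),

$$\sum_j|R_{ij}|\le\sum_{t\ge0}\frac{k^2a_t^2}{2b_t}=\frac{k^2a^2}b.$$

In the same way, $\sum_i|S_{ij}|\le\sum_tk^2b_t^2/(2a_{t+1})=2k^2b^2/a$. □

A bound on row sums alone does not control the spectral norm well, so we use several ratios $a/b$ at once. Let $m=\lfloor\log_2n\rfloor$. For each integer $r$ define the symmetric convex set

$$\mathcal B_r=\{R+S+N:\ \|R\|_{\rm row}\le2^{r/2},\ \|S\|_{\rm col}\le2^{-r/2},\ \|N\|_F\le1\}.$$

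**Lemma 5** *If $E\in\mathcal B_r$ for all $|r|\le m$, then $\|E\|\le9(m+1)$.*

**Proof.** Let $u$ and $v$ be unit vectors. Rank the coordinates of $u$ by decreasing magnitude. For $s=0,\dots,m$, let $u^s$ be the part of $u$ with ranks from $2^s$ to $2^{s+1}-1$, and put $\mu_s=2^{s/2}\|u^s\|_\infty$. Then

$$\|u^s\|\le\mu_s,\qquad\|u^s\|_1\le2^{s/2}\mu_s.$$

Also $\mu_0\le1$ and $\mu_s^2\le2\|u^{s-1}\|^2$ for $s\ge1$, so $\sum_s\mu_s^2\le3$. Define $v^t$ and $\nu_t$ from $v$ in the same way.

For the pair $(s,t)$, use the decomposition of $E$ with $r=t-s$. This gives

$$|(u^s)^TEv^t|\le2^{r/2}\|u^s\|_1\|v^t\|_\infty+2^{-r/2}\|u^s\|_\infty\|v^t\|_1+\|u^s\|\|v^t\|\le3\mu_s\nu_t.$$

Sum over $s$ and $t$. Each of $\sum_s\mu_s$ and $\sum_t\nu_t$ is at most $\sqrt{3(m+1)}$. □

We can now construct $C$. For each $|r|\le m$, let $\widehat M_r$ be the estimate in (10) with $a=2^{r/6}$ and $b=2^{-r/6}$. By (10) and (12), there is an absolute constant $c_0$ such that $\widehat M_r-H\in c_0k^2\mathcal B_r$. Choose any symmetric matrix $C_0$ satisfying

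$$\widehat M_r-C_0\in c_0k^2\mathcal B_r\qquad\text{for all }|r|\le m.$$

This is a convex feasibility problem, and $H$ is a solution. Any solution has $C_0-H\in2c_0k^2\mathcal B_r$ for all these $r$, so Lemma 5 applies.

Second central differences with unit steps give each diagonal entry of the Hessian with error $O(1)$. Adding this diagonal matrix to $C_0$ yields $C$ with

$$\|C-\nabla^2f(x)\|\lesssim k^2\log n. \tag{14}$$

### 3.2 Elements of Intermediate Size

For larger $k$ we return to Gaussian smoothing, and cancel its variance by adding long steps with a *negative* density. For real $p$, define the signed measure

$$\nu_p=N(0,\sigma^2)*\Big((1-p)\delta_0+\frac p2\delta_{k\sigma}+\frac p2\delta_{-k\sigma}\Big),$$

where $\delta_t$ is the unit mass at $t$. At $p=-k^{-2}$ this measure has mass one, mean zero and second moment zero. Its total variation measure has third absolute moment $O(k\sigma^3)$. Let $A_i$ be convolution with $\nu_{-k^{-2}}$ in coordinate $i$, and let $A=A_1\cdots A_n$.

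**Lemma 6** *At every point,*

$$\|\nabla Af-\nabla f\|\lesssim(nk)^{2/3}\sigma^2,\qquad\|\nabla^2Af-\nabla^2f\|\lesssim(nk)^{1/3}\sigma.$$

**Proof.** Let $F$ be continuous, $k$-separable and of polynomial growth. Convolve it with $\nu_p$ in each coordinate of a set $I$. The value of the result at $x$ is a polynomial in $p$. Its degree is at most $k$, by Lemma 1 applied for $p\in[0,1]$ to the Gaussian smoothing of $F$ in these coordinates. Lemma 2 gives

$$\Big(\prod_{i\in I}A_i\Big)F(x)=\sum_lw_l'\,\mathbb EF\big(x+(\sigma Z+W_l)_I\big). \tag{15}$$

Here the coordinates of $W_l$ are independent, equal to each of $\pm k\sigma$ with probability $p_l'/2$, and zero otherwise. By (6), every such product increases the supremum norm of a $k$-separable function by a factor of at most $4$. Likewise, $\nabla^2Af$ is $4$-Lipschitz.

Taylor's formula in coordinate $i$ gives $|A_if-f|\lesssim k\sigma^3$ everywhere. The function $A_if-f$ is $k$-separable, so

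$$E:=Af-f=\sum_{i=1}^nA_1\cdots A_{i-1}(A_if-f)$$

satisfies $|E|\le B$ with $B=O(nk\sigma^3)$. Its Hessian is $5$-Lipschitz. First and second central differences with step $t$ along a unit vector $v$ now give

$$|v^T\nabla E|\le\frac Bt+\frac{5t^2}6,\qquad|v^T\nabla^2E\,v|\le\frac{4B}{t^2}+\frac{5t}3.$$

Take $t=B^{1/3}$. □

By (15), (7) and Lemma 3, we can estimate $\nabla Af(x)$ with error $O(1/\sigma)$ and $\nabla^2Af(x)$ with error $O(1/\sigma^2)$. Take $\sigma=(nk)^{-2/9}$ for the gradient and $\sigma=(nk)^{-1/9}$ for the Hessian. Then

$$\|g-\nabla f(x)\|\lesssim(nk)^{2/9},\qquad\|C-\nabla^2f(x)\|\lesssim(nk)^{2/9}. \tag{16}$$

Select the best of (8), (11), (14) and (16), and divide the failure probability among the $O(k\log n)$ probes. This proves the following result.

**Theorem 1** *Let $f\in\mathcal F(n,k,L)$ be evaluated as in (1), let $x\in\mathbb R^n$ and let $0<\delta<1$. Using $n^{O(1)}\log(2/\delta)$ evaluations and no knowledge of the index sets, one can compute a vector $g$ and a symmetric matrix $C$ such that, with probability at least $1-\delta$,*

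$$\|g-\nabla f(x)\|\lesssim\gamma_*,\qquad\|C-\nabla^2f(x)\|\lesssim\min\{k^2\log n,(nk)^{2/9},n^{1/3}\}\,(L^2\epsilon)^{1/3}.$$

### 3.3 Known Index Sets

When the structure is known, as it is in [6], random sampling can be replaced by a fixed stencil. We use Theorem 3.1 of Batson, Spielman and Srivastava [3] in the following form. If finitely many vectors $v_t\in\mathbb R^D$ satisfy $\sum_tv_tv_t^T=I$, then there are weights $s_t\ge0$, at most $4D$ of them nonzero, with $I\preceq\sum_ts_tv_tv_t^T\preceq9I$.

**Theorem 2** *Let $f\in\mathcal F(n,k,L)$ have $M\ge1$ elements with known index sets, and let it be evaluated as in (1). Then $O(k5^kM)$ evaluations determine $g$, and $O(k5^kM\log n+n)$ evaluations determine $C$, such that*

$$\|g-\nabla f(x)\|\lesssim n^{1/6}k^{2/3}(L\epsilon^2)^{1/3},\qquad\|C-\nabla^2f(x)\|\lesssim k^2(L^2\epsilon)^{1/3}\log n.$$

*The procedure is deterministic.*

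**Proof.** Consider one of the probes (9). Each coordinate of $Y$ takes at most five values. On the support of $Y$, the sums of elements with the given index sets therefore form a space $\mathcal V$ of dimension $D\le5^kM$. It contains the constants and $F=f(x+\cdot)$.

Let $\varphi(y)$ list the values at $y$ of a basis of $\mathcal V$ that is orthonormal for the distribution of $Y$. Apply the quoted result to the vectors $\mathbb P(Y=y)^{1/2}\varphi(y)$. We obtain a weighted sum of squares $\|\cdot\|_w^2$ over at most $4D$ points, with

$$\mathbb Eu(Y)^2\le\|u\|_w^2\le9\,\mathbb Eu(Y)^2\qquad\text{for all }u\in\mathcal V.$$

Let $\widehat F\in\mathcal V$ be the weighted least squares fit to the noisy values at these points. Then $\widehat F-F$ is the orthogonal projection of the noise onto $\mathcal V$, so $\|\widehat F-F\|_w\le\|1\|_w\le3$. By Bessel's inequality, $\mathbb E[\widehat F(Y)\psi]$ is within distance $3$ of the true moment.

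This replaces Lemma 3 in the proofs of (11) and (14), which use $O(k)$ and $O(k\log n)$ probes respectively. The diagonal of $C$ takes $2n+1$ further evaluations. □

For $O(n)$ elements of bounded size, the cost is thus $O(n)$ for the gradient and $O(n\log n)$ for the Hessian.

### 3.4 The Search Method

Let $\gamma$ and $\eta$ be the two error bounds of Theorem 1, again with $L=\epsilon=1$. Since $\eta\lesssim n^{1/3}\le\Gamma^2$, we may enlarge both by constant factors so that $\gamma^2\ge\eta\ge3$. The method combines a search along an eigenvector of $C$, as in [6], with a variant of cubic regularisation [11].

> Given $x$, repeat:
>
> 1. Compute $g$ and $C$ at $x$.
> 2. If $\lambda_{\min}(C)<-2\eta$, let $v$ be a corresponding unit eigenvector. Move to whichever of $x\pm\eta v$ has the smaller value of $\widetilde f$.
> 3. Otherwise, if $\|g\|\le9\gamma$, stop.
> 4. Otherwise put $B=C+4\eta I$ and move to $x+s$, where $s$ minimises the convex function
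> $$Q(s)=g^Ts+\gamma\|s\|+\tfrac12s^TBs+\tfrac13\|s\|^3.$$

**Theorem 3** *Let $f\in\mathcal F(n,k,L)$ be evaluated as in (1), let $\Delta\ge f(x_0)-\inf f$ be given, and let $0<\delta<1$. Put $N=2+2\Delta/\epsilon$. Started at $x_0$, and using $n^{O(1)}N\log(2N/\delta)$ evaluations, the method returns with probability at least $1-\delta$ a point $x$ such that*

$$\|\nabla f(x)\|\le c\,\gamma_*,\qquad\lambda_{\min}(\nabla^2f(x))\ge-c\,\eta_*\log n,$$

*where $c$ is an absolute constant.*

**Proof.** Allow at most $N$ iterations, each with failure probability $\delta/N$, and suppose that all the estimates are accurate. On stopping, $\|\nabla f(x)\|\le10\gamma$ and $\lambda_{\min}(\nabla^2f(x))\ge-3\eta$. It remains to count the iterations.

In step 2 we have $v^T\nabla^2f(x)v<-\eta$. The average of $f(x\pm\eta v)$ is therefore at most $f(x)-\eta^3/2+\eta^3/6$. The noisy comparison loses at most $2$, so $f$ decreases by at least $\eta^3/3-2\ge1$.

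In step 4 we have $B\succeq2\eta I$, $B\succeq\nabla^2f(x)$ and $\|B-\nabla^2f(x)\|\le5\eta$. Since $\|g\|>\gamma$, the minimiser is nonzero and satisfies

$$g+\gamma s/\|s\|+Bs+\|s\|s=0.$$

It follows that

$$f(x+s)-f(x)\le Q(s)=-\tfrac12s^TBs-\tfrac23\|s\|^3\le-\eta\|s\|^2.$$

If $\eta\|s\|^2\ge1$, then $f$ again decreases by at least $1$. If not, call the step *short*. For a short step,

$$\|\nabla f(x+s)\|\le\|g+Bs\|+\gamma+5\eta\|s\|+\tfrac12\|s\|^2\le2\gamma+5\sqrt\eta+\tfrac12\le8\gamma,$$

so the next iteration either stops or takes step 2.

The function never increases. Hence at most $\Delta$ steps are not short, at most $\Delta+1$ steps are short, and there is one final iteration. □

## 4 Lower Bounds

We now construct separable functions that have a large gradient or Hessian at the origin, but are small at every point a method is likely to try. The notation of this section is independent of section 3. We begin with an approximation result.

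**Lemma 7** *Let $1\le K\le n$, $0\le J\le K$ and $k\ge30\sqrt K\log n$. Define*

$$\omega(t)=1+K(1-\cos t)-\mathrm iJ\sin t,\qquad G(x)=\Big(\frac1n\sum_{j=1}^n\omega(x_j)\Big)^{-1}.$$

*There is a smooth, complex-valued, $k$-separable function $\overline G$ such that all partial derivatives of $G-\overline G$ of orders zero to three are $O(n^{-12})$, uniformly on $\mathbb R^n$.*

Here and below the bar denotes this approximation, not complex conjugation.

**Proof.** For complex numbers with $|d_j|\le1$ and $|z|<1$, let

$$\Phi(z)=\Big(\frac1n\sum_j\frac{1+zd_j}{1-zd_j}\Big)^{-1}=\Big(1+\frac2n\sum_{r\ge1}z^r\sum_jd_j^r\Big)^{-1}=\sum_{t\ge0}P_t(d_1,\dots,d_n)z^t.$$

The middle expression shows that $P_t$ is a homogeneous polynomial of degree $t$. The first shows that $\operatorname{Re}\Phi>0$ and $\Phi(0)=1$. By Carathéodory's lemma, the Taylor coefficients of such a function have modulus at most $2$. Hence $|P_t|\le2$ on the closed unit polydisc. By Bernstein's inequality, applied one variable at a time, the partial derivatives of $P_t$ of order $r$ are bounded there by $2t^r$.

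Put $\kappa=\sqrt{1+2K}$ and $\zeta=(\kappa-1)/(\kappa+1)$, so that $1/4\le\zeta\le e^{-2/\kappa}$. The curve $\omega$ lies in the disc with diameter $[1,\kappa^2]$. The map $w\mapsto(w-\kappa)/(w+\kappa)$ takes this disc onto the disc of radius $\zeta$ about zero. Therefore

$$d(t)=\frac1\zeta\cdot\frac{\omega(t)-\kappa}{\omega(t)+\kappa}$$

satisfies $|d|\le1$ and $\omega=\kappa(1+\zeta d)/(1-\zeta d)$. Consequently

$$G(x)=\frac1\kappa\sum_{t\ge0}\zeta^tP_t(d(x_1),\dots,d(x_n)).$$

Let $\overline G$ consist of the terms with $t\le k$. Each monomial in them involves at most $k$ variables.

Since $|\omega+\kappa|\ge\kappa$ and $|\omega^{(r)}|\le K$, we have $|d^{(r)}|\lesssim K^r$ for $r=1,2,3$. By the chain rule, the partial derivatives of $G-\overline G$ up to order three are bounded by a constant times

$$K^3\sum_{t>k}t^3e^{-2t/\kappa}\lesssim K^3\kappa^4e^{-k/\kappa}\lesssim n^{5-30/\sqrt3}\le n^{-12}.\qquad\square$$

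**Theorem 4** *For each $\theta\ge1$ there are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $1\le k\le n$ and $L,\epsilon>0$. Consider any randomised method that makes at most $n^\theta$ evaluations and returns a point $\hat x$. For each of the two events below, there are an $f\in\mathcal F(n,k,L)$ with $f(0)-\inf f\le n\epsilon$ and a fixed function $\widetilde f$ with $|\widetilde f-f|\le\epsilon$, for which the event has probability at least $1/3$.*

*(i) $\|\nabla f(\hat x)\|\ge c\,\gamma_*/\log n$. Here $f$ can be taken strongly convex.*

*(ii) With $\eta=c\,\eta_*/\log^3n$,*

$$\lambda_{\min}(\nabla^2f(\hat x))\le-\eta\qquad\text{or}\qquad\|\nabla f(\hat x)\|\ge\max\Big\{\frac{\eta^2}L,\ \frac{c\sqrt n\,(L\epsilon^2)^{1/3}}{\log n}\Big\}.$$

Since $\Gamma\le n^{1/3}$, the gradient in the second alternative of (ii) is far larger than $\gamma_*$. The curvature bound thus holds even when the gradient tolerance is relaxed considerably.

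**Proof.** Constants may now depend on $\theta$, and $n$ is large. It is enough to construct examples with a convenient Lipschitz constant $L_0$ and noise level $\epsilon_0$. Rescaling the variables and the values then gives any $L$ and $\epsilon$. It preserves function values, gradients and Hessians when these are measured in the units

$$\epsilon_0,\qquad(L_0\epsilon_0^2)^{1/3},\qquad(L_0^2\epsilon_0)^{1/3}. \tag{17}$$

Until the last part of the proof, assume that $k\ge30\log n$.

*The functions.* Put

$$K=\min\Big\{n,\Big(\frac k{30\log n}\Big)^2\Big\},\qquad J=\min\{K,K^{1/3}n^{1/6}\},\qquad\lambda=\frac Kn,\qquad\beta=\frac J{\sqrt n}.$$

Then $\sqrt K\le J\le K$, and

$$\beta^3\le\lambda\le\beta^2\le1,\qquad n^{-1/2}\le\beta/\sqrt K\le n^{-1/3}. \tag{18}$$

Substituting the value of $K$ also gives

$$J\sqrt n=\min\{K\sqrt n,K^{1/3}n^{2/3}\}\gtrsim\frac{\Gamma^3}{\log^2n},\qquad
\frac{J^4}K=\min\{K^3,K^{1/3}n^{2/3}\}\gtrsim\frac{\Lambda^3}{\log^6n}. \tag{19}$$

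For $s\in\{\pm1\}^n$ define

$$X=1+\lambda\sum_j(1-\cos x_j),\qquad Y=\frac Jn\sum_js_j\sin x_j,\qquad Z=X-\mathrm iY,$$

$$U_s=\operatorname{Im}\frac1Z=\frac Y{X^2+Y^2},\qquad V_s=\operatorname{Re}\frac1Z-\frac1X=-\frac{Y^2}{X(X^2+Y^2)}.$$

Lemma 7 applies to $1/Z=G(s_1x_1,\dots,s_nx_n)$, and with $J=0$ it applies to $1/X$. It gives real $k$-separable functions $\overline U_s$ and $\overline V_s$. They differ from $U_s$ and $V_s$ by $O(n^{-10})$, both in value and in the norms of the first three derivatives.

*Smoothness.* Let primes denote derivatives along a unit vector. We have

$$\sum_j\sin^2x_j\le2\sum_j(1-\cos x_j)\le2X/\lambda. \tag{20}$$

Hence $|X'|\le\sqrt{2\lambda X}\le\beta\sqrt{2X}$. Also $|Y'|\le\beta$, and the second and third derivatives of $X$ and $Y$ are at most $\lambda$ in magnitude. Since $|Z|\ge X\ge1$, (18) gives

$$\Big|\Big(\frac1Z\Big)'''\Big|=\Big|-\frac{Z'''}{Z^2}+\frac{6Z'Z''}{Z^3}-\frac{6(Z')^3}{Z^4}\Big|\lesssim\lambda+\beta\lambda+\beta^3\lesssim\lambda.$$

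Similarly $|(1/Z)''|\lesssim\beta^2$, and both bounds hold for $1/X$. By polarisation, the Hessians of $\overline U_s$ and $\overline V_s$ have norm $O(1)$ and are $L_0$-Lipschitz, where $L_0$ is a constant multiple of $\lambda$.

*Hiding the signs.* Put $\tau=2\beta\sqrt{(\theta+1)\log n/K}$. By (18), $\tau=o(1)$ and $\tau^2\ge1/n$. Call a point $x$ *typical* for $s$ if $|Y|\le\tau\sqrt X$ there. For fixed $x$ and uniformly random $s$, Hoeffding's inequality and (20) show that $x$ fails to be typical with probability at most

$$2\exp(-\tau^2K/(4\beta^2))=2n^{-\theta-1}.$$

At a typical point, $|\overline U_s|\le2\tau$ and $|\overline V_s|\le2\tau^2$.

We use the objective $f_s=\mu\|x\|^2/2+F_s$, where

$$(F_s,\mu,\epsilon_0)=\begin{cases}(\overline U_s,\ n,\ 2\tau)&\text{for (i)},\\(\overline V_s,\ \beta^2/16,\ 2\tau^2)&\text{for (ii)}.\end{cases}$$

The functions $U_s$ and $V_s$ vanish at the origin and are bounded by one in magnitude, so $f_s(0)-\inf f_s\le2\le n\epsilon_0$. Let $\widetilde f_s(x)=\mu\|x\|^2/2$ wherever $|F_s(x)|\le\epsilon_0$, and let $\widetilde f_s=f_s$ elsewhere.

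Run the method on the quadratic $\mu\|x\|^2/2$ alone. Its evaluation points and its output are independent of $s$. With probability at least $1-4/n$ they are all typical, and then the run on $\widetilde f_s$ is identical. We bound the probabilities of (i) and (ii) for random $s$. Averaging then gives a fixed $s$ for each.

*Proof of (i).* The function $f_s$ is strongly convex, since $\mu=n$. As $U_{-s}=-U_s$, every $x$ satisfies

$$\max\{\|\nabla f_s(x)\|,\|\nabla f_{-s}(x)\|\}\ge\max\{n\|x\|,\|\nabla U_s(x)\|\}-O(n^{-10}).$$

The right-hand side is at least $\beta/2$. This is clear if $\|x\|\ge\beta/n$. Otherwise it follows from $\|\nabla U_s(0)\|=\beta$ and $\|\nabla^2U_s\|=O(1)$.

Hence $\|\nabla f_s(\hat x)\|\ge\beta/2$ with probability at least $1/2-4/n\ge1/3$. By (19),

$$\frac{\beta^3}{L_0\epsilon_0^2}\gtrsim\frac{J\sqrt n}{\log n}\gtrsim\frac{\Gamma^3}{\log^3n},$$

which is (i) in the units (17).

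*Proof of (ii).* Let $x$ be typical. Write $V_s=-Y^2W$, where $W=1/(X(X^2+Y^2))$. The derivative bounds above give $0<W\le X^{-3}$ and $|W'|\lesssim\beta W$.

Suppose first that $\|x\|\le\lambda^{-1/2}$. Then $X\le3/2$ and $n^{-1}\sum_j\cos x_j\ge1/2$. Differentiate along $s/\sqrt n$. We have $Y'=\beta n^{-1}\sum_j\cos x_j\ge\beta/2$. Furthermore $Y=O(\tau)$ and $W\ge8/27-o(1)$, while $Y''$ and $W''$ are $O(\beta^2)$. Therefore

$$V_s''=-2(Y')^2W-2YY''W-4YY'W'-Y^2W''\le-\Big(\frac4{27}-o(1)\Big)\beta^2.$$

Adding $\mu=\beta^2/16$ and the approximation error gives

$$\lambda_{\min}(\nabla^2f_s(x))\le-\beta^2/16. \tag{21}$$

Suppose next that $\|x\|>\lambda^{-1/2}$. In every unit direction,

$$|V_s'|=|2YY'W+Y^2W'|\lesssim\tau\beta=o(\beta^2\lambda^{-1/2}),$$

since $\lambda^{-1/2}=\sqrt{n/K}$. The quadratic term dominates, and

$$\|\nabla f_s(x)\|\ge\beta^2\lambda^{-1/2}/32. \tag{22}$$

Thus $\hat x$ satisfies (21) or (22) with probability at least $1-4/n$. Let $\eta_1$ and $\gamma_1$ be the magnitudes of the right-hand sides of (21) and (22) in the units (17). By (18) and (19),

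$$\eta_1^3\gtrsim\frac{J^4}{K\log n}\gtrsim\frac{\Lambda^3}{\log^7n},\qquad
\frac{\gamma_1}{\eta_1^2}\gtrsim\frac{\sqrt\lambda}{\beta^2}\ge1,\qquad
\gamma_1^3\gtrsim\frac{\beta^2K^2}{\lambda^{5/2}\log^2n}\ge\frac{n^{3/2}}{\log^2n}.$$

These bounds give (ii) for a sufficiently small $c$.

*Small elements.* Finally let $k<30\log n$. Then $\Gamma^3\lesssim\sqrt n\log^2n$ and $\Lambda\lesssim\log^2n$.

For (i), repeat the argument with the $1$-separable functions $F_s=U_s=n^{-1}\sum_js_j\sin x_j$. Take $\beta=n^{-1/2}$, $L_0=1/n$ and $\epsilon_0=2\sqrt{(\theta+1)\log n/n}$. At any fixed point, Hoeffding's inequality gives $|F_s|\le\epsilon_0$ except with probability at most $2n^{-\theta-1}$. The conclusion follows from

$$\beta^3/(L_0\epsilon_0^2)\gtrsim\sqrt n/\log n\gtrsim\Gamma^3/\log^3n.$$

For (ii), take $f(x)=\cos(x_1+\phi)$ with $\phi$ uniform on $[0,2\pi]$. Let $\widetilde f=0$ and $L_0=\epsilon_0=1$. The output is independent of $\phi$, so $\partial_1^2f(\hat x)\le-1/2$ with probability $1/3$. For small $c$ we have $\eta\le1/2$. □

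## 5 Concluding Remarks

Theorems 3 and 4 determine the worst-case accuracy attainable on $\mathcal F(n,k,L)$ with polynomially many evaluations, up to powers of $\log n$. They can also be read as bounds on the noise. Up to the same kind of factors, the largest noise level at which a point satisfying (4) can be found is

$$\frac{\gamma^{3/2}L^{-1/2}}{\max\{\Gamma^{3/2},\Lambda^3\}}\ \asymp\ \frac{\gamma^{3/2}L^{-1/2}}{\min\{kn^{1/4}+k^6,\ (nk)^{2/3},\ n\}}.$$

At $k=n$ this is the threshold of [8].

The results also settle each individual Hessian pattern that contains the diagonal and has cliques of bounded size. Examples are bands of fixed width and arrowhead patterns. The upper bounds apply by section 2, and the lower bounds apply because the examples for small $k$ have diagonal Hessians. For every such pattern the gradient factor is $n^{1/6}$ and the curvature factor is $1$, up to logarithms, however many nonzeros there are.

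For growing $k$, the lower bounds concern the whole class, and particular structures may allow better accuracy. The logarithmic gaps remain open. We have not optimised the degree of the polynomial in Theorem 1, and Theorem 2 does not count the work of constructing the stencil.
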